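\documentclass[a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\rk}{{\rm rk}}
\newcommand{\N}{\hat{\cal N}_C(\delta)}

\begin{document}

\title{Thresholds of Cumulative Distance Enumerators\\
by Interpolation in the Code Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single short proof is given of the two threshold theorems of
Fan, Ling, Liu, Shen and Xing, one for uniformly random linear codes and
one for uniformly random arbitrary codes. The alphabet size $q$, the rate
$r\in(0,1)$ and the relative radius $\delta\in(0,1-q^{-1})$ are fixed.
In both models the ratio of the variance of the cumulative enumerator to
its mean is a polynomial of degree at most two in the size of the code.
It can be read off from the sizes at which the problem is trivial, so no
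correlations have to be analysed. The speeds of convergence are recovered,
including the bound $O(1/\sqrt n)$ at the threshold point, which is shown
to be tight exactly when the threshold growth rate is zero.
\end{abstract}

\section{Introduction}

Fix an alphabet $F$ of $q\ge2$ symbols. The two basic parameters of a code
$C\subseteq F^n$ are its {\em rate} $\frac1n\log_q|C|$ and its
{\em relative distance} $\Delta(C)$, the least Hamming distance between two
codewords divided by $n$. By the work of Gilbert~\cite{Gil} and
Varshamov~\cite{V}, a relative distance $\delta\in(0,1-q^{-1})$ can be
attained by long codes at every rate below a number $r_\delta$, the
{\em GV-bound}. Pierce~\cite{P} found that a typical binary linear code
lies on this bound. Barg and Forney~\cite{BF} found that a typical binary
code with independent codewords reaches the same distance only at half
the rate.

Fan, Ling, Liu, Shen and Xing~\cite{FLLSX} refined these facts by counting.
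For a uniformly random linear code of rate $r\in(0,1)$ they counted the
non-zero codewords of weight at most $\delta n$, and for a uniformly random
arbitrary code they counted the pairs of codewords at distance at most
$\delta n$. Their main results \cite[Theorems 3.1 and 4.1]{FLLSX} concern
the probability that the count reaches $q^{tn}$. For $t\ge0$ it tends to
$1$ when $t$ is below $r-r_\delta$, respectively $2r-r_\delta$, and to $0$
otherwise. The error is exponentially small away from the threshold point
and is $O(1/\sqrt n)$ at that point.

The heart of both theorems is a variance bound, which is usually obtained
by asking how two of the counted objects are correlated. For linear codes
this is quick: two different lines lie in the code with non-positive
correlation, as in the recent argument of Epelbaum, Leonov and
Mosheiff \cite[Lemma 3.2]{ELM}. For arbitrary codes of a prescribed size,
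positive correlations do occur (see Remark~3.2), and a second, longer
argument is used. Gruica and Ravagnani \cite[Theorem 4.3]{GR} sort the
pairs of close pairs into three types by their overlap, count each type,
find the probability of each, and add up; see also
\cite[Theorems 2.1 and 2.3]{GHRW}. The same calculation for the edges of a
randomly induced subgraph goes back to Moran~\cite{Mo}, and is presented by
Apollonio \cite[Theorem 5]{A}. One can instead draw the codewords
independently, as in \cite{BF}, but then repeated codewords have to be
dealt with in order to return to the uniform model.

In this paper one observation replaces both correlation arguments. Let the
size of the code vary. The variance divided by the mean is then a linear
polynomial in the size for linear codes, and a quadratic one for arbitrary
codes. It vanishes when the code is the whole space and, for arbitrary
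codes, when just one word is missing. Its value for a code consisting of
one line or one pair is that of a coin toss. These values determine the
polynomial. Thus no overlap types are distinguished or counted, no
covariance is evaluated, and no auxiliary ensemble is introduced. For
linear codes alone the argument in \cite{ELM} is no longer than ours;
the saving is that the same few lines now prove both theorems.

The other ingredients are standard: the estimate for the volume of a ball,
the device of counting lines rather than words (as in \cite{GHRW,ELM}), and
the inequalities of Markov and Chebyshev (as in \cite{BF}). The values of
the two variances are also known. One is hypergeometric and the other
follows from \cite{Mo,A}; only their derivation by interpolation in the
code size is offered as new. The nearest idea we know is in
\cite[\S4.1]{A}, where a variance that has already been computed is viewed
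as a polynomial in the number of edges, with the empty and complete graphs
as its roots.

Section 2 fixes the notation and estimates the volume of a ball. Section~3
states and proves the threshold theorem for both kinds of codes, and
Section~4 concludes.

\section{The GV-bound and Hamming balls}

The following parameters are kept for the rest of the paper:
\begin{equation}\label{parameters}
 \delta\in(0,\,1-q^{-1}),\quad |d-\delta n|\le1;\qquad
 r\in(0,\,1),\quad |k-rn|\le 1.
\end{equation}
Here $q,\delta,r$ are fixed and $d,k$ are integers depending on $n$. In
\cite{FLLSX} they are the integers nearest to $\delta n$ and $rn$. We take
$n$ so large that $0<d<n$ and $0<k<n$; in particular $n\ge2$. We write
$a_n\asymp b_n$ if $a_n/b_n$ lies between two positive constants for all
large $n$.

The {\em GV-bound} is $r_\delta=1-H_q(\delta)$, where
$$H_q(x)=x\log_q(q-1)-x\log_qx-(1-x)\log_q(1-x).$$
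It decreases strictly from $1$ to $0$ as $\delta$ goes from $0$ to
$1-q^{-1}$. Put
\begin{equation}\label{QVp}
 Q=q^n,\qquad V=\sum_{i=0}^d\binom ni(q-1)^i,\qquad p=\frac{V-1}{Q-1}.
\end{equation}
Every word of $F^n$ has exactly $V-1$ other words within distance $d$.

\medskip{\bf Lemma 2.1.}~{\it $p\asymp n^{-1/2}q^{-r_\delta n}$.}

\medskip{\bf Proof.}~
Write $T_i$ for the $i$th term of $V$. For $1\le i\le d$,
$$\frac{T_{i-1}}{T_i}=\frac{i}{(q-1)(n-i+1)}\le\frac{d}{(q-1)(n-d)}
 \longrightarrow\frac{\delta}{(q-1)(1-\delta)}<1,$$
so comparison with a geometric series gives $V\asymp T_d$. Stirling's
formula $m!\asymp\sqrt m\,(m/e)^m$ gives
$T_d\asymp n^{-1/2}q^{nH_q(d/n)}$. Since $H_q$ is differentiable at
$\delta$, we have $nH_q(d/n)=nH_q(\delta)+O(1)$. Finally
$p\asymp V/Q$.\qed

\section{Linear and arbitrary random codes}

We treat two models together and label them by $s\in\{1,2\}$.

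\smallskip
$\bullet$~{\em The linear model, $s=1$.} Here $F$ is a field and the codes
are the subspaces of $F^n$. Their possible sizes are $m_i=q^i$,
$0\le i\le n$. The enumerator $\N$ is the number of non-zero words of $C$
of weight at most $d$.

\smallskip
$\bullet$~{\em The arbitrary model, $s=2$.} The codes are the subsets of
$F^n$. Their possible sizes are $m_i=i$, $0\le i\le Q$. The enumerator $\N$
is the number of unordered pairs of distinct words of $C$ at distance at
most $d$.

\smallskip
A {\em random code of size $M$} is chosen uniformly among the codes of the
model that have this size. The {\em growth rate} of the enumerator is
$R(\N)=\frac1n\log_q\N$, where $\log_q0=-\infty$. The cases $s=1$ and $s=2$
of the next theorem contain Theorems 3.1 and 4.1 of \cite{FLLSX},
respectively.

\medskip{\bf Theorem 3.1.}~{\it
With the parameters (\ref{parameters}), let $C$ be a random code of size
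$q^k$ in either model. Fix $t\in\{-\infty\}\cup[0,sr)$, and set
$$\tau=sr-r_\delta,\qquad P_n=\Pr\big(R(\N)\ge t\big).$$
Then
$$\lim_{n\to\infty}P_n=\begin{cases}
 1,&{\rm if}~~t<\tau;\\[3pt] 0,&{\rm if}~~t\ge\tau.\end{cases}$$
The convergence is exponentially fast if $t\ne\tau$, and
$P_n=O(1/\sqrt n)$ if $t=\tau$. More precisely, $P_n\asymp1/\sqrt n$ if
$t=\tau=0$, while $P_n$ is exponentially small if $t=\tau>0$.}

\medskip{\bf Proof.}~
Call a code of size $m_s$ an {\em atom}. It is a line through the origin if
$s=1$, and a pair of words if $s=2$. Call an atom {\em short} if its minimum
distance is at most $d$, and let ${\cal A}$ be the set of short atoms. By
(\ref{QVp}), they form a fraction $p$ of all atoms.

For the moment fix $n$ and $d$, and let $C$ be a random code of any
possible size $M\ge m_s$. Put
$$X=\big|\{A\in{\cal A}\mid A\subseteq C\}\big|,\qquad \mu=\E(X).$$
Then $\N=wX$, where $w=q-1$ if $s=1$ and $w=1$ if $s=2$.

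The first step is to see how the probability of containing a given set
depends on $M$. Call a tuple of words {\em free} if its entries are
linearly independent ($s=1$) or distinct ($s=2$). Choosing the entries one
at a time shows that a code of size $M$ contains
$\prod_{i=0}^{j-1}(M-m_i)$ free $j$-tuples. All free $j$-tuples of $F^n$
are equally likely to lie in $C$, because the invertible linear maps,
respectively the permutations of $F^n$, act transitively on them and
preserve the distribution of $C$. For $S\subseteq F^n$, let $\rk(S)$ be the
dimension of its span ($s=1$) or its cardinality ($s=2$). A code contains
$S$ exactly when it contains a chosen free $\rk(S)$-tuple from $S$. Hence
\begin{equation}\label{contain}
 \Pr(S\subseteq C)=f_{\rk(S)}(M),\qquad\mbox{where}\quad
 f_j(x)=\prod_{i=0}^{j-1}\frac{x-m_i}{Q-m_i}.
\end{equation}
In particular,
\begin{equation}\label{mean}
 \mu=|{\cal A}|\,f_s(M)=\begin{cases}
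 p\,(M-1)/(q-1),&s=1;\\[2pt] p\,M(M-1)/2,&s=2.\end{cases}
\end{equation}

The second step is the variance bound.

\medskip{\bf Lemma 3.1.}~{\it
In either model, $\Var(X)\le\mu$ for every possible size $M\ge m_s$.}

\medskip{\bf Proof.}~
By (\ref{contain}), $\E(X^2)=\sum_{A,B\in{\cal A}}f_{\rk(A\cup B)}(M)$.
Since $s\le\rk(A\cup B)\le2s$, every summand is a polynomial in $M$ of
degree at most $2s$ which is divisible by $f_s$. The same is true of
$\mu^2=|{\cal A}|^2f_s(M)^2$. Therefore one polynomial $g$, of degree at
most $s$, satisfies
$$\Var(X)/\mu=g(M)\qquad\mbox{for all possible sizes }M\ge m_s.$$
We know $s+1$ of its values.

\smallskip
$\bullet$~If $M=Q$, then $C=F^n$ and $X$ is constant. So $g(Q)=0$.

$\bullet$~If $s=2$ and $M=Q-1$, then $C$ omits one word, and
$X=|{\cal A}|-(V-1)$ whichever word it is. So $g(Q-1)=0$.

$\bullet$~If $M=m_s$, then $C$ is a random atom, and $X$ equals $1$ with
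probability $p$ and $0$ otherwise. So $g(m_s)=1-p$.

\smallskip\noindent
These sizes are distinct because $Q\ge q^2\ge4$. Consequently
\begin{equation}\label{variance}
 \frac{\Var(X)}{\mu}=(1-p)\prod_{i=0}^{s-1}\frac{Q-i-M}{Q-i-m_s}.
\end{equation}
This is $0$ for $M=Q$, and for $m_s\le M<Q$ every factor lies in
$[0,1]$.\qed

\medskip
To finish the proof of Theorem 3.1, take $M=q^k$ and let $n\to\infty$. If
$t=-\infty$ then $P_n=1$ for all $n$, so suppose $t\ge0$. Then
$P_n=\Pr(X\ge a)$ with $a=q^{tn}/w$. By (\ref{mean}) and Lemma 2.1,
$$\mu\asymp n^{-1/2}q^{\tau n},\qquad
 \mu/a\asymp n^{-1/2}q^{(\tau-t)n}.$$

If $t\ge\tau$, Markov's inequality gives $P_n\le\mu/a$. This is
exponentially small for $t>\tau$ and is $O(1/\sqrt n)$ for $t=\tau$.

If $t<\tau$, then $\tau>0$, and $a\le\mu/2$ for large $n$. By Chebyshev's
inequality and Lemma 3.1, $1-P_n$ is then at most
\begin{equation}\label{cheb}
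 \Pr\big(|X-\mu|\ge\mu/2\big)\le4/\mu=O\big(\sqrt n\,q^{-\tau n}\big),
\end{equation}
which is exponentially small.

Only the last sentence of the theorem remains. If $t=\tau>0$, then
$a\ge2\mu$ for large $n$, so (\ref{cheb}) bounds $P_n$ itself. If
$t=\tau=0$, then $\mu\asymp1/\sqrt n$, and Lemma 3.1 supplies the matching
lower bound
$$P_n=\Pr(X\ge1)\ge\E(2X-X^2)=2\mu-\mu^2-\Var(X)\ge\mu-\mu^2.$$
This proves the theorem.\qed

\medskip
For $0<u<1$ let $\delta_u$, the {\em GV-distance}, be the value of $\delta$
with $r_\delta=u$, and put $\delta_u=0$ for $1\le u\le\infty$. Since
$r_\delta$ is strictly decreasing, $t<\tau$ means $\delta>\delta_{sr-t}$,
and $t=\tau$ means $\delta=\delta_{sr-t}$. This translation gives
Theorems 3.1$^*$ and 4.1$^*$ of \cite{FLLSX}.

For $t=0$ and $d=\lfloor\delta n\rfloor$, the event in Theorem 3.1 is
``$\Delta(C)\le\delta$''. We thus obtain the thresholds for the relative
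distance.

\medskip{\bf Corollary 3.1.}~{\it
With the parameters (\ref{parameters}), let $C$ be a random code of size
$q^k$, linear ($s=1$) or arbitrary ($s=2$). Then
$$\lim_{n\to\infty}\Pr\big(\Delta(C)>\delta\big)=\begin{cases}
 1,&{\rm if}~~r\le r_\delta/s;\\[3pt]
 0,&{\rm if}~~r>r_\delta/s.\end{cases}$$
The convergence is exponentially fast for $r\ne r_\delta/s$, and
$\Pr(\Delta(C)\le\delta)\asymp1/\sqrt n$ for $r=r_\delta/s$.}

\medskip{\bf Remark 3.1.}~
At $t=\tau$ the theorems of \cite{FLLSX} speak of convergence at the rate
$1/\sqrt n$. What is proved there is the upper bound $O(1/\sqrt n)$, and
the statement has to be read in that way: by Theorem 3.1, a lower bound of
the same order is true for $\tau=0$ and false for $\tau>0$.

\medskip{\bf Remark 3.2.}~
This remark is not needed for the proof. It shows why the negative
correlation argument for linear codes does not carry over to $s=2$.
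If $X$ is written as a sum over ${\cal A}$, then two short pairs with a
common word are positively correlated, since $f_3(q^k)>f_2(q^k)^2$ for
large $n$. Alternatively, one may list the codewords in random order and
sum over pairs of positions, as in \cite{FLLSX}. Then the disjoint pairs
are positively correlated. Indeed, given that one of them is short, the
other is short with probability
$$\frac{|{\cal A}|-2(V-1)+1}{\binom{Q-2}{2}}
 =p+\frac{2(1-p)}{(Q-2)(Q-3)}>p.$$
Case 3 in the proof of \cite[Lemma 4.2]{FLLSX} bounds this probability by
$p$, so that step is incorrect. The inequality deduced from it,
$\E(X^2)/\mu^2<1+1/\mu$, is nevertheless true by (\ref{variance}).

\section{Conclusion}

Up to a constant factor, the cumulative weight enumerator of a linear code
and the cumulative distance enumerator of an arbitrary code count the same
thing, namely the smallest subcodes of minimum distance at most $d$. For a
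uniformly random code, the ratio of the variance of this count to its mean
is determined by two trivial code sizes in the linear model and by three
in the arbitrary model, and it never exceeds $1$. For fixed $q$,
$r\in(0,1)$ and $\delta\in(0,1-q^{-1})$, the threshold points $r-r_\delta$
and $2r-r_\delta$ and the speeds of convergence then follow from the order
of magnitude of the mean.

\end{document}
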